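\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\KL}{D_{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Anytime-Valid Inference on the Instantaneous Rates of Inhomogeneous Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product change can raise the rate of adverse events at some times and lower it at others, and such effects cancel in cumulative rates. We study what one continuously monitored record of independent Poisson processes reveals about their instantaneous rates $\lambda(t)$. We construct a single confidence process for the function $\lambda$, valid at all times for every deterministic, locally integrable intensity. For continuous $g$, the time average of $g(\lambda)$ has a lower confidence process that is valid without smoothness assumptions, and consistent at bounded uniformly continuous intensities, if and only if $g$ is convex. Ours serves all convex $g$ at once. For the excess rate $(\lambda^B-\lambda^A)_+$ and bounded H\"older intensities of any exponent, its shortfall is at most $(\beta_*\sup|\lambda^B-\lambda^A|+o(1))\log\log t/\log t$, where $\beta_*=0.2801\ldots$ is Bernstein's constant. Both the rate and the constant are minimax. For every hypothesis closed under time shifts and moving averages, the same confidence process yields an $e$-process with the largest possible growth rate at almost every path of every bounded stationary ergodic intensity. We compute this rate for testing equality of two intensities bounded away from zero. Finally, we give a random Lipschitz alternative to $\lambda^B\le\lambda^A$ under which our $e$-process grows exponentially, while no continuous-time test supermartingale has power above its level.
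\end{abstract}

\section{Introduction}
Software experiments are often monitored through the timestamps of adverse events, such as crashes or calls to customer support. The experimenter wants to know whether the treatment $B$ produces these events faster than the control $A$, and by how much. \citet{lk24} model the arms as Poisson processes with arbitrary intensities $\lambda^A(t)$ and $\lambda^B(t)$. They give confidence processes for the cumulative rates $\Lambda^A(t)$ and $\Lambda^B(t)$, and a test of $\lambda^A=\lambda^B$ that has power one when the long-run averages differ.

If rates vary over time, however, so may the effect of the treatment. A release that fails more often under some conditions and less often under others can look harmless in $\Lambda^B(t)-\Lambda^A(t)$. The harm it does is measured by the average \emph{excess rate}
\begin{equation}\label{eq:excess}
\frac1t\int_0^t\big(\lambda^B(s)-\lambda^A(s)\big)_+\,ds .
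\end{equation}
Plugging in an estimate of $\lambda$ does not work. A bounded intensity produces only a few events near any given time, so $\lambda(s)$ cannot be estimated consistently, however long the experiment runs. This paper determines which quantities like \eqref{eq:excess} can nevertheless be certified, how accurately, and how quickly evidence against a hypothesis about instantaneous rates can accumulate.

In section \ref{sec:construction} we build a confidence process $C^\alpha(t)$ for the whole intensity function. It adds to the martingales of \citet{lk24} a family of bets on how often local patterns of events occur. Every procedure that we propose is a projection of this one set, so all their guarantees hold simultaneously.

In section \ref{sec:functionals} we consider $t^{-1}\int_0^tg(\lambda(s))ds$ for continuous $g$. We ask for validity without smoothness, and for consistency at bounded uniformly continuous intensities. Lower confidence processes with these properties exist exactly for convex $g$, and two-sided ones exactly for affine $g$. We bound the attainable accuracy from above and below by the error of approximating $g$ by polynomials of degree about $\log t/\log\log t$. For \eqref{eq:excess} and bounded H\"older intensities, the bounds match, including the constant. To first order, an analyst who knows the horizon, the range and the smoothness does no better in the worst case.

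In section \ref{sec:testing} we test hypotheses closed under shifts and moving averages. These include equality, no harm ($\lambda^B\le\lambda^A$) and proportionality. When the intensity is a typical path of a bounded stationary ergodic process, the $e$-process derived from $C^\alpha(t)$ has the best almost sure growth rate of any $e$-process. For equality, with rates bounded away from zero, the optimal rate is the formula of \citet{lk24} with long-run averages replaced by two different conditional expectations.

In section \ref{sec:application} we study a treatment that is worse than control about $30\%$ of the time. Our procedure detects this with probability one, whereas every continuous-time test supermartingale is powerless.

\subsection{Related Literature}
Anytime-valid comparison of event streams was developed by \citet{lm22} and \citet{lk24}. A design-based treatment of cumulative outcomes is in \citet{lk26}. From \citet{lk24} we take the plan of deriving tests and intervals from one confidence set, which they relate to universal inference \citep{wrb20}. That some nonparametric functionals permit only one-sided inference goes back to \citet{donoho88}.

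Polynomial approximation and moment-matching priors were applied to nonsmooth functionals by \citet{lns99}; see also \citet{wy16} for Poisson counts and \citet{hjm20} for white noise. The closest result to corollary \ref{cor:excess} is that of \citet{cl11}. They found Bernstein's constant and the rate $\log\log n/\log n$ for the average absolute value of $n$ normal means with a known bound. Our lower bound follows their method. The upper bound faces two further obstacles: the intensity is not constant on any window, and coverage must hold with no bound on its size or roughness. Lemma \ref{lem:minorant} overcomes both without loss in the constant. \citet{petrillo26} uses the fact that probabilities of exact counts are exponentially damped moments of the intensity to test consistently whether a single record is a Cox process. We use the same identity.

For independent and identically distributed data, optimal growth rates under composite nulls were characterized by \citet{rr26}, \citet{ramdas26} and \citet{ds26}, building on \citet{ghk24} and \citet{lrr25}. Our rate $d$ is defined as theirs is, and we share their use of products over blocks. Here the null contains an arbitrary function of time and the data are not identically distributed. Our converse adapts the covering argument of \citet{ow83}. \citet{rrlk22} showed, for exchangeability, that test supermartingales can be powerless when $e$-processes are not. Lemma \ref{lem:pasting} is a point process version of their fork-convexity argument.

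\section{Inhomogeneous Poisson Point Processes}
\label{sec:review}
There are $K$ arms, labelled $A$ and $B$ when $K=2$. Let $\I$ be the set of locally integrable functions $\lambda:\Rp\to\Rp^K$. Under $\PP_\lambda$ the arms are independent Poisson processes with intensities $\lambda^1,\dots,\lambda^K$. We write $N(I)$ for the vector of counts in an interval $I$, $N(t)=N((0,t])$ and $\Lambda(t)=\int_0^t\lambda(s)ds$. The record seen from time $s$ is $\sigma_sN$, where $(\sigma_sN)(I)=N(s+I)$. For a vector $x$, $|x|$ is the $\ell_1$ norm. For scalars, $\KL(x\|y)=x\log(x/y)-x+y$.

The $\sigma$-field $\F_t$ is generated by the record up to time $t$. It is completed under the unit-rate law $\Pi$, which dominates every $\PP_\lambda$ on $\F_t$. An $e$-process for $\I_0\subseteq\I$ is a nonnegative optional process $E$ with $\EE_\lambda[E(\tau)]\le1$ for all $\lambda\in\I_0$ and all bounded stopping times $\tau$. It satisfies Ville's inequality, $\PP_\lambda[\sup_tE(t)\ge\alpha^{-1}]\le\alpha$. A \emph{test supermartingale} is a nonnegative right-continuous process $S$ with $S(0)\le1$ that is an $(\F_t)$-supermartingale under every $\lambda\in\I_0$. Throughout, $0<\alpha<1$.

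\section{A Confidence Process for the Intensity Function}
\label{sec:construction}
A \emph{pattern} is an event $\{N(I_1)=n_1,\dots,N(I_j)=n_j\}$, where $j\ge0$ and the $I_i\subset(0,\infty)$ are bounded half-open intervals with rational endpoints. A \emph{score} $f$ is a finite rational linear combination of indicators of patterns. Let $\|f\|$ be its supremum norm, and let $h_f$ be the least positive integer such that its intervals lie in $(0,h_f]$.

Write each score as a string over a fixed alphabet of $a$ symbols, with integers in binary. Give it the weight $w_f=\frac12(2a)^{-\mathrm{length}(f)}$, so that $\sum_fw_f\le\frac12$. We slide the score along the record and compare it with its prediction under $\lambda$:
\begin{equation}\label{eq:score}
S_f^\lambda(t)=\frac1{h_f}\int_0^{(t-h_f)_+}\Big\{f(\sigma_sN)-\log\EE_\lambda\big[e^{f(\sigma_sN)}\big]\Big\}ds-2\|f\| .
\end{equation}
Define
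\begin{equation}\label{eq:mixture}
M^\lambda(t)=\frac1{2K}\sum_{i=1}^K\frac{N^i(t)!\,e^{\Lambda^i(t)}}{(1+\Lambda^i(t))^{1+N^i(t)}}
+\sum_{f:\ \mathrm{length}(f)\le t}w_f\,e^{S_f^\lambda(t)} .
\end{equation}
The first sum consists of the gamma-mixture martingales of \citet{lk24} with precision $\phi=1$.

\begin{theorem}\label{thm:valid}
For every $\lambda\in\I$, $M^\lambda$ is an $e$-process for $\{\lambda\}$. Hence the sets
\[
C^\alpha(t)=\{\mu\in\I:M^\mu(t)<\alpha^{-1}\}
\]
satisfy $\PP_\lambda[\lambda\in C^\alpha(t)\ \forall t>0]\ge1-\alpha$ for every $\lambda\in\I$.
\end{theorem}

By conditioning, the theorem also covers a random intensity, provided that the record is Poisson given the whole path of $\lambda$. It does not cover intensities that react to past events.

\section{Confidence Processes for Nonlinear Functionals}
\label{sec:functionals}
For a function $g$ of the instantaneous rates, let $G_t(\lambda)=t^{-1}\int_0^tg(\lambda(s))ds$. For continuous convex $g$, let
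\[
\ell_g(t)=\inf\{G_t(\mu):\mu\in C^\alpha(t)\},
\]
with $\inf\emptyset=\infty$. By theorem \ref{thm:valid}, with probability at least $1-\alpha$ we have $\ell_g(t)\le G_t(\lambda)$ for all $t$ and all such $g$.

Call an adapted process $\ell$ a \emph{consistent lower confidence process} for $g$ if
\begin{enumerate}[(a)]
\item $\PP_\lambda[\ell(t)\le G_t(\lambda)\ \forall t>0]\ge1-\alpha$ for every bounded $\lambda\in\I$;
\item $(G_t(\lambda)-\ell(t))_+\to0$ in $\PP_\lambda$-probability for every bounded uniformly continuous $\lambda\in\I$.
\end{enumerate}
Upper confidence processes are defined by passing to $-g$.

\begin{theorem}\label{thm:convex}
A continuous $g:\Rp^K\to\R$ has a consistent lower confidence process if and only if it is convex. In that case $\ell_g$ is one, and the convergence in (b) is almost sure. Consistent lower and upper confidence processes both exist if and only if $g$ is affine.
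\end{theorem}

Among these functionals, then, the linear ones studied by \citet{lk24} are the only ones that allow two-sided inference without smoothness assumptions. One-sided inference reaches much further.

We next quantify the accuracy. For a compact set $R\subset\R^K$, put
\[
\err_k(g,R)=\min_{\deg p\le k}\ \max_{x\in R}|g(x)-p(x)|,\qquad k_t=\frac{\log t}{\log\log t},
\]
where $p$ ranges over polynomials. A \emph{parallelepiped} is the image of $[-1,1]^K$ under an invertible affine map. A \emph{modulus} is a nondecreasing function $\omega$ with $\omega(0+)=0$.

\begin{theorem}\label{thm:upper}
Let $g:\R^K\to\R$ be convex, $R\subset\R^K$ a parallelepiped, $R_0$ a compact convex subset of its interior, $\omega$ a modulus, $0<\epsilon<1$ and $r\ge1$. There are $c$ and $t_0$, depending only on these and on $\alpha$, with the following property. If $\lambda\in\I$ takes values in $R_0$ and $|\lambda(s)-\lambda(s')|\le\omega(|s-s'|)$, then
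\begin{equation}\label{eq:upper}
G_t(\lambda)-\ell_g(t)\le2\,\err_{(1-\epsilon)k_t}(g,R)+c\,\omega(k_t^{-r})+k_t^{-r}
\end{equation}
at every $t\ge t_0$ for which $M^\lambda(t)\le t$. In particular, for each $T\ge t_0$, \eqref{eq:upper} holds for all $t\ge T$ with $\PP_\lambda$-probability at least $1-1/T$.
\end{theorem}

None of $R$, $R_0$, $\omega$, $\epsilon$ and $r$ enters the procedure. If $\lambda$ is H\"older continuous on $\Rp$, with any positive exponent, then the choice of $r$ makes the last two terms smaller than any given power of $1/k_t$. The first term cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $R\subset\Rp^K$ be compact and convex, $g$ continuous on $R$, $H>0$ and $0<\epsilon<1$. Let $\mathcal H$ be the class of $H$-Lipschitz intensities with values in $R$. Suppose that for each $t$ the statistic $\ell(t)$ is $\F_t$-measurable and $\PP_\lambda[\ell(t)\le G_t(\lambda)]\ge1-\alpha$ for all $\lambda\in\mathcal H$. Then
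\[
\liminf_{t\to\infty}\ \sup_{\lambda\in\mathcal H}\PP_\lambda\Big[G_t(\lambda)-\ell(t)\ge(2-\epsilon)\,\err_{(1+\epsilon)k_t}(g,R)-t^{-1/3}\Big]\ge1-\alpha .
\]
\end{theorem}

These bounds do not identify the rate for very smooth $g$, where the last two terms of \eqref{eq:upper} dominate. For the excess rate they identify the constant as well. \citet{bernstein14} proved that $k\,\err_k(|x|,[-1,1])$ has a positive limit $\beta_*$. Its value is $0.2801\ldots$ \citep{vc85}.

\begin{corollary}\label{cor:excess}
Let $g(x)=(x^B-x^A)_+$. If $\lambda$ is bounded and H\"older continuous on $\Rp$, and $|\lambda^B-\lambda^A|\le\Delta$, then
\[
\limsup_{t\to\infty}\ \frac{\log t}{\log\log t}\,\big(G_t(\lambda)-\ell_g(t)\big)\le\beta_*\Delta\qquad\PP_\lambda\text{-a.s.}
\]
Conversely, let $R=[b,b+\Delta]^2$ with $b\ge0$ and $\Delta>0$, and let $c<\beta_*\Delta$. Every $\ell$ as in theorem \ref{thm:lower} satisfies
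\[
\liminf_{t\to\infty}\ \sup_{\lambda\in\mathcal H}\PP_\lambda\Big[G_t(\lambda)-\ell(t)\ge c\,\frac{\log\log t}{\log t}\Big]\ge1-\alpha .
\]
\end{corollary}

Here is why the H\"older exponent does not appear. Windows containing $k$ events reveal $k$th moments of the intensity. They have frequency roughly $1/k!$, so a record of length $t$ supports degrees up to $k_t$. Removing the bias from variation inside a window requires a width $\delta$ that is a negative power of $k$. Placing all $k$ events in such a window would cost a further factor $\delta^{k}$ and reduce the usable degree by a constant factor. The proof instead expands the approximating polynomial around the average over a window of fixed width. Only a small fraction of the $k$ events then has to fall in the narrow window. A polynomial penalty keeps the expansion below $g$ for all intensities, including rough and unbounded ones.

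\section{$e$-processes for Hypothesis Testing}
\label{sec:testing}
For a nonempty hypothesis $\I_0\subseteq\I$, define
\begin{equation}\label{eq:eprocess}
E(t)=\inf_{\mu\in\I_0}M^\mu(t),\qquad\tau_\alpha=\inf\{t:E(t)\ge\alpha^{-1}\}.
\end{equation}
By theorem \ref{thm:valid}, $E$ is an $e$-process for $\I_0$. It is at least $\alpha^{-1}$ exactly when $C^\alpha(t)\cap\I_0=\emptyset$. Applying theorem \ref{thm:convex} to $g=\mathrm{dist}(\cdot,\Theta)$ gives a power guarantee that needs no stationarity.

\begin{corollary}\label{cor:power}
Let $\Theta\subseteq\Rp^K$ be nonempty, closed and convex, and let $\I_0$ be the set of intensities with values in $\Theta$. If $\lambda$ is bounded and uniformly continuous and $\limsup_tt^{-1}\int_0^t\mathrm{dist}(\lambda(s),\Theta)ds>0$, then $\PP_\lambda[\tau_\alpha<\infty]=1$.
\end{corollary}

Call $\I_0$ \emph{regular} if, whenever it contains $\mu$, it also contains the shifts $\mu(s+\cdot)$ for $s\ge0$ and the moving averages $\mu_\delta=\delta^{-1}\int_0^\delta\mu(u+\cdot)du$ for $\delta>0$. The hypotheses of corollary \ref{cor:power} are regular. So are the nonconvex hypotheses that $\lambda^B=c\lambda^A$, or that $\lambda^B=\lambda^A(c+\cdot)$, for some unknown $c\ge0$.

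An $e$-process can be tailored to any single alternative path, so we compare procedures on typical paths. Let $(\lambda(t))_{t\in\R}$ be a measurable stationary ergodic process with values in a bounded subset of $\Rp^K$, and let $N$ be Poisson given $\lambda$. We call the joint law $\QQ$ an \emph{ergodic alternative}. A statement holds $\QQ$-a.s.\ if it holds $\PP_\lambda$-a.s.\ for almost every path $\lambda$. Periodic intensities with a uniform phase and Markov-modulated intensities are examples.

Let $\mathcal Y_T$ be the set of $\F_T$-measurable variables $Y$, bounded away from $0$ and $\infty$, such that $\EE_\mu[Y]\le1$ for all $\mu\in\I_0$. Put
\[
D(T)=\sup_{Y\in\mathcal Y_T}\EE_\QQ[\log Y],\qquad d=\sup_{T>0}\frac{D(T)}T\in[0,\infty].
\]
Thus $D(T)$ is the expected log-evidence available to an analyst who knows $\QQ$ and looks at the data only at time $T$.

\begin{theorem}\label{thm:growth}
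For every regular $\I_0$ and every ergodic alternative $\QQ$:
\begin{enumerate}[(i)]
\item $t^{-1}\log E(t)\to d$ $\QQ$-a.s., and every $e$-process $E'$ for $\I_0$ has $\limsup_tt^{-1}\log E'(t)\le d$ $\QQ$-a.s.
\item If $0<d<\infty$, then $\tau_\alpha/\log\alpha^{-1}\to1/d$ $\QQ$-a.s.\ as $\alpha\to0$. If $\tau'_\alpha$ are any stopping times with $\sup_{\mu\in\I_0}\PP_\mu[\tau'_\alpha<\infty]\le\alpha$, then $\QQ[\tau'_\alpha\le c^{-1}\log\alpha^{-1}]\to0$ for every $c>d$.
\item $d=0$ if and only if almost every path $\lambda$ lies in the closure of $\I_0$, meaning that some $\mu_n\in\I_0$ satisfy $\int_0^t\mu_n\to\Lambda(t)$ for all $t$.
\end{enumerate}
\end{theorem}

The set $C^\alpha(t)$ depends on neither $\I_0$ nor $\QQ$. Testing by projection therefore costs nothing in growth rate, for all regular hypotheses at once.

\subsection{Comparisons to Other Methods}
In this subsection $\I_0=\{\lambda^A=\lambda^B\}$ and $\lambda^M=\frac12(\lambda^A+\lambda^B)$. We need two predictions of the current rate, one from the labelled past and one from the pooled past:
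\[
\hat\lambda=\EE_\QQ\big[\lambda(0)\mid (N^A,N^B)\text{ on }(-\infty,0)\big],\qquad
\tilde\lambda=\EE_\QQ\big[\lambda^M(0)\mid N^A+N^B\text{ on }(-\infty,0)\big].
\]

\subsubsection{\citet{lk24}}
These authors show that their $e$-process, and that of \citet{lm22}, grow at the rate $\KL(\bar\lambda^A\|\bar\lambda^M)+\KL(\bar\lambda^B\|\bar\lambda^M)$, where bars denote long-run averages.

\begin{theorem}\label{thm:equality}
For the equality hypothesis and an ergodic alternative whose rates are bounded away from zero,
\begin{equation}\label{eq:equality}
d=\EE_\QQ\big[\KL(\hat\lambda^A\|\tilde\lambda)+\KL(\hat\lambda^B\|\tilde\lambda)\big].
\end{equation}
\end{theorem}

By Jensen's inequality, \eqref{eq:equality} is at least the earlier rate. By theorem \ref{thm:growth}(iii), it is positive unless $\lambda^A(0)=\lambda^B(0)$ almost surely. A continuous periodic intensity can be recovered from the infinite past. In that case $d$ is the average of $\KL(\lambda^A\|\lambda^M)+\KL(\lambda^B\|\lambda^M)$ over a period. For the rates $2\pm\sin t$ with a uniform phase, this is positive and the earlier rate is zero.

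\subsubsection{Test supermartingales}
\begin{theorem}\label{thm:martingale}
Under the assumptions of theorem \ref{thm:equality}, every test supermartingale $S$ satisfies
\[
\limsup_{t\to\infty}\frac{\EE_\QQ[\log S(t)]}t\le d-2\,\EE_\QQ\big[\KL(\hat\lambda^M\|\tilde\lambda)\big].
\]
\end{theorem}

The deficit is positive whenever past labels help to predict the total arrival rate. Later traffic then carries information about earlier labels, which a score can use by examining a whole window at once.

\section{Application: Intermittent Harm}
\label{sec:application}
For the one-sided question, test supermartingales can lose everything. Let $U$ be uniform on $[0,1]$ and let $(\xi_j)_{j\in\mathbb Z}$ be fair signs, all independent. Put
\begin{equation}\label{eq:example}
\lambda^A(t)=\tfrac52+\tfrac32\,\xi_{\lfloor3t+U\rfloor}\sin^2\big(\pi(3t+U)\big),\qquad\lambda^B(t)=2 .
\end{equation}
This is an ergodic alternative with Lipschitz paths. The treatment is better on average. It is worse for a fraction $\frac12-\frac1\pi\arcsin(3^{-1/2})\approx0.30$ of the time, by a factor of up to two.

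\begin{theorem}\label{thm:powerless}
Let $\I_0=\{\lambda^B\le\lambda^A\}$ and let $\QQ$ be given by \eqref{eq:example}. Every test supermartingale $S$ for $\I_0$ satisfies $\QQ[\sup_tS(t)\ge\alpha^{-1}]\le\alpha$. In contrast, $\QQ$-a.s., $t^{-1}\log E(t)\to d>0$, and $\liminf_t\ell_g(t)>0$ for $g(x)=(x^B-x^A)_+$.
\end{theorem}

In this example, whatever has been observed, an event in the next instant is at least as likely to come from $A$ as from $B$. The harm is visible only in the frequencies of patterns of several events. Reading those frequencies as evidence relies on the assumption that the intensities do not react to the events.

\section{Conclusion}
One Poisson record supports anytime-valid inference well beyond cumulative rates. A single confidence process bounds every continuous convex functional from below, consistently at bounded uniformly continuous intensities. It attains the minimax constant for the excess rate of bounded H\"older intensities, and it gives growth-optimal tests of regular hypotheses against ergodic alternatives.

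Coverage is nonasymptotic, but the optimality statements are first-order limits, and the unavoidable rate $\log\log t/\log t$ is slow. The mixture \eqref{eq:mixture} establishes what is attainable. We have not given an efficient algorithm for its projections, and choosing a small set of scores for practical use remains open.

\appendix
\section{Proofs}
\subsection{Useful lemmas}
For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lemma}[Two-scale minorant]\label{lem:minorant}
Let $g\ge0$ be continuous on $\R^K$, $R$ a parallelepiped, $R_0$ a compact subset of its interior, and $0<\kappa<1$. There are $c,\zeta>0$ and $0<\rho<1$ such that, for every large integer $k$, some polynomial $P(x,y)$ on $\R^K\times\R^K$ satisfies:
\begin{enumerate}[(i)]
\item $P$ has total degree at most $(1+\kappa)k$, degree at most $\kappa k$ in $y$, and $\|P\|_1\le c^k$;
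\item $P(x,y)\le g(y)$ for all $x,y\in\R^K$;
\item $P(x,y)\ge g(y)-2\err_k(g,R)-c\rho^k$ whenever $x,y\in R_0$ and $|x-y|\le\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying one affine change of coordinates to both $x$ and $y$ preserves the degrees and changes $\|P\|_1$ by a factor at most exponential in $k$. So assume that $R=[-1,1]^K$ and $R_0\subseteq[-\rho,\rho]^K$. Write $\err_k=\err_k(g,R)$ and $c_0=\max_Rg$, and note that $\err_k\le c_0/2$. Subtracting $\err_k$ from a best approximation gives $p$ of degree at most $k$ with
\[
g-2\err_k\le p\le g\quad\text{and}\quad|p|\le c_0\qquad\text{on }R .
\]

We first make the upper bound global. Let $n\in\{k,k+1\}$ be even, let $T_n$ be the Chebyshev polynomial, and put
\[
q(y)=p(y)-c_0\rho^n\sum_{i=1}^K\big\{1+T_n(y_i/\rho)\big\}.
\]
Every summand is nonnegative on $\R$, so $q\le g$ on $R$. Suppose that $s=\|y\|_\infty>1$. A univariate polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_n(s)$ at $s$ \citep{rivlin90}. Restricting $p$ to the line through $0$ and $y$ gives $|p(y)|\le c_0T_n(s)$. The zeros of $T_n$ form pairs $\pm z_j$ in $(-1,1)$, so $T_n(s)/s^n=2^{n-1}\prod_j(1-z_j^2/s^2)$ increases on $[1,\infty)$. Hence $T_n(s)\le\rho^nT_n(s/\rho)$ and $q(y)\le0$. We have shown that
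\begin{equation}\label{eq:q}
q\le g\ \text{ on }\R^K,\qquad q\ge g-2\err_k-2Kc_0\rho^k\ \text{ on }R_0 .
\end{equation}

The expansion of $p$ in products of Chebyshev polynomials has at most $(k+1)^K$ coefficients, each at most $2^Kc_0$ in absolute value. Also $\|T_j\|_1\le3^j$. So there is a constant $c_1$ such that the polynomial $(x,w)\mapsto q(x+w)$ has norm at most $c_1^k$.

Choose an even $m\in[\kappa k/2,\kappa k-1]$. Let $q_{<}(x,w)$ be the sum of the terms of $q(x+w)$ that have degree less than $m$ in $w$. Define
\[
J(x,w)=c_1^k\Big(1+\sum_ix_i^n\Big)\sum_iw_i^m,\qquad P(x,y)=q_<(x,y-x)-J(x,y-x).
\]
Property (i) is immediate. Every monomial in $x$ of degree at most $n$ is bounded in absolute value by $1+\sum_ix_i^n$. If $\|w\|_\infty\le1$, every monomial in $w$ of degree at least $m$ is bounded by $\sum_iw_i^m$, and so
\begin{equation}\label{eq:remainder}
|q(x+w)-q_<(x,w)|\le J(x,w).
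\end{equation}
If $\|w\|_\infty>1$, the same is true of the monomials of degree less than $m$, and so $|q_<|\le J$. In both cases $P(x,y)\le\max\{q(y),0\}\le g(y)$, which is (ii).

Finally, choose $\zeta\le1$ with $c_1\zeta^{\kappa/2}\le\rho$. For $x,y$ as in (iii), $J(x,y-x)\le K(K+1)\rho^k$. By \eqref{eq:remainder}, $P\ge q(y)-2J$, and (iii) follows from \eqref{eq:q}.
\end{proof}

\begin{lemma}[Moment matching]\label{lem:matching}
Let $\lambda_\xi$ be intensities on an interval that depend affinely on a bounded vector $\xi$ and have total mass at most $m$. If two priors on $\xi$ have the same moments up to degree $k$, the two mixtures of $\PP_{\lambda_\xi}$ are within total variation distance $e^{2m}(2m)^{k+1}/(k+1)!$.
\end{lemma}

\begin{proof}
Let $\Lambda_\xi$ be the intensity measure on the space of times and labels, and $|\Lambda_\xi|$ its mass. For an event $F$, let $F_j$ be the set of ordered $j$-tuples of labelled points that form a configuration in $F$. Then
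\[
\PP_{\lambda_\xi}[F]=\sum_{i,j\ge0}\frac{(-|\Lambda_\xi|)^i}{i!}\,\frac{\Lambda_\xi^{\otimes j}(F_j)}{j!}.
\]
The $(i,j)$ term is a polynomial in $\xi$ of degree at most $i+j$. It has a fixed sign and absolute value at most $m^{i+j}/(i!j!)$. The terms with $i+j\le k$ have equal means under the two priors. The others contribute at most $\sum_{n>k}(2m)^n/n!$ to the difference.
\end{proof}

We use the following standard facts \citep{bremaud81}. A predictable process $\mu$ with values in a compact subset of $(0,\infty)^K$ is the intensity of a unique law $\PP^\mu$. Its density with respect to $\Pi$ on $\F_T$ is
\[
Z^\mu(T)=\exp\sum_i\Big\{\int_0^T\log\mu^i\,dN^i-\int_0^T(\mu^i-1)\,ds\Big\}.
\]
Consequently the relative entropy of $\PP^\mu$ from $\PP^\nu$ on $\F_T$ is
\begin{equation}\label{eq:entropy}
\EE^\mu\int_0^T\sum_i\KL\big(\mu^i(s)\|\nu^i(s)\big)ds .
\end{equation}
If $N$ is Poisson given a bounded random $\lambda$, its predictable intensity is a version of $\EE[\lambda(s)\mid\F_{s-}]$.

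\begin{lemma}[Pasting]\label{lem:pasting}
Let $\Theta\subset(0,\infty)^K$ be compact and convex, and let $S$ be a test supermartingale for the constant intensities in $\Theta$. Then $\EE^\mu[S(\tau)]\le1$ for every predictable $\mu$ with values in $\Theta$ and every bounded stopping time $\tau$.
\end{lemma}

\begin{proof}
Let $\tau\le T$. First suppose that, on each interval $(t_j,t_{j+1}]$ of a grid, $\mu$ equals an $\F_{t_j}$-measurable variable with finitely many values. On the event that this value is $x$, we have $Z^\mu(t)/Z^\mu(s)=Z^x(t)/Z^x(s)$ for $t_j\le s\le t\le t_{j+1}$. By Bayes' rule $S$ is a $\PP^\mu$-supermartingale, so $\EE_\Pi[Z^\mu(T)S(\tau)]\le1$.

For general $\mu$, use the grid of mesh $1/n$. On each interval, let $\mu_n$ be the average of $\mu$ over the preceding interval, rounded to a finite $1/n$-net of $\Theta$. On the first interval use any point of $\Theta$. Then
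\[
\EE_\Pi\big|\log Z^{\mu_n}(T)-\log Z^\mu(T)\big|\le c\,\EE_\Pi\int_0^T|\mu_n-\mu|\,ds\to0 .
\]
Apply Fatou's lemma along an almost surely convergent subsequence.
\end{proof}

\subsection{Proofs for section \ref{sec:construction}}
\subsubsection{Proof of Theorem \ref{thm:valid}}
\begin{proof}
The $i$th term of the first sum in \eqref{eq:mixture} is $\int_0^\infty x^{N^i(t)}e^{-(x-1)\Lambda^i(t)}e^{-x}dx$, a mixture of mean-one martingales.

For the second sum we average over the offset of a grid, as \citet{hoeffding63} does for dependent sums. Fix $f$, put $h=h_f$, and let $\tau$ be a bounded stopping time. For $u\in[0,h)$, the variables
\[
Y_{u,j}=e^{f(\sigma_{u+jh}N)}\big/\EE_\lambda\big[e^{f(\sigma_{u+jh}N)}\big],\qquad j\ge0,
\]
depend on disjoint windows. They are independent, have mean one, and are at least $e^{-2\|f\|}$. Consider the martingale $\prod_j\EE_\lambda[Y_{u,j}\mid\F_t]$. A completed window contributes $Y_{u,j}$, a future window contributes $1$, and at most one window is in progress. Its right-continuous version therefore dominates
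\[
X_u(t)=e^{-2\|f\|}\prod_{j:\ u+(j+1)h\le t}Y_{u,j}.
\]
Thus $\EE_\lambda[X_u(\tau)]\le1$. Since $S^\lambda_f(t)=h^{-1}\int_0^h\log X_u(t)\,du$, Jensen's inequality gives $\EE_\lambda[e^{S_f^\lambda(\tau)}]\le1$. The weights in \eqref{eq:mixture} sum to at most one, so $M^\lambda$ is an $e$-process. Coverage follows from Ville's inequality.

We also record that the projections are measurable. The second sum in \eqref{eq:mixture} is finite, so $\mu\mapsto M^\mu(t)$ is continuous on the separable space $L^1_{\rm loc}$. Its infimum over any set of intensities equals its infimum over a fixed countable dense subset. This applies to $E(t)$, and to the event $\{\ell_g(t)<c\}=\{\inf_{\mu:G_t(\mu)<c}M^\mu(t)<\alpha^{-1}\}$.
\end{proof}

\subsection{Proofs for section \ref{sec:functionals}}
\subsubsection{Proof of Theorem \ref{thm:convex}}
\begin{proof}
Let $g$ be convex, let $\lambda$ be bounded and uniformly continuous, and let $\eta>0$. The function $g$ is the supremum of its affine minorants. By compactness, some maximum $g'$ of finitely many of them satisfies $g'\ge g-\eta$ on the range of $\lambda$. Then
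\[
G_t(\lambda)-\ell_g(t)\le\eta+t^{-1}\int_0^tg'(\lambda(s))ds-\ell_{g'}(t).
\]
By theorem \ref{thm:upper}, proved next, and the Weierstrass theorem, the right side has limit superior at most $\eta$ almost surely. This proves (b), and (a) follows from theorem \ref{thm:valid}.

If $g$ is not convex, there is a two-point distribution $\nu$ with mean $x$ such that $\int g\,d\nu<c<g(x)$ for some $c$. Suppose that $\ell$ satisfies (a), and fix $t$. Divide $(0,t]$ into $n$ equal cells, and let $\lambda$ take independent values with law $\nu$ on them. By lemma \ref{lem:matching} with $k=1$, the law of the record is within total variation $n\cdot O(n^{-2})$ of its law under the constant intensity $x$. Also $G_t(\lambda)\to\int g\,d\nu$ in probability as $n\to\infty$. Hence $\PP_x[\ell(t)\le c]\ge1-\alpha$. As $t$ was arbitrary, (b) fails at the constant intensity $x$.

The last assertion follows by applying the first to $g$ and $-g$.
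\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Fix a large $t\ge\alpha^{-1}$ with $M^\lambda(t)\le t$, and any $\mu\in C^\alpha(t)$. Then $M^\mu(t)\le t$ as well. The argument is deterministic. All constants and $o(1)$ terms depend only on the quantities listed in the theorem.

\emph{Step 1: affine functions.} The bound $n!\ge(n/e)^n$ and the inequality $\KL(x\|y)\ge(\sqrt x-\sqrt y)^2$ give
\[
\log\frac{n!\,e^L}{(1+L)^{1+n}}\ge\KL(1+n\|1+L)-1-\log(1+n)\ge\big(\sqrt{1+n}-\sqrt{1+L}\big)^2-1-\log(1+n).
\]
With $n=N^i(t)$, the left side is at most $\log(2Kt)$ both for $L=\Lambda^i(t)$ and for $L=\int_0^t\mu^i$. The first case forces $N^i(t)=O(t)$. The two together give $|\int_0^t(\mu-\lambda)|=O(\sqrt{t\log t})$. Subtracting an affine minorant from $g$ therefore changes $G_t(\lambda)-G_t(\mu)$ by $o(k_t^{-r})$, and leaves the approximation error unchanged. We may assume that $g\ge0$.

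\emph{Step 2: damped moments.} Put $\kappa=\epsilon/(8r)$ and $k=\lfloor(1-\epsilon)k_t\rfloor$, and take $P$, $\zeta$ and $\rho$ from lemma \ref{lem:minorant}. Fix a rational $h\in(0,\frac12]$ with $\omega(2h)\le\zeta$. Put $\delta=1/\lceil k_t^r\rceil$, which is at most $h$ for large $t$. For $\nu\in\{\lambda,\mu\}$, define
\[
u_\nu(s)=\int_s^{s+\delta}\nu,\qquad v_\nu(s)=\int_{s+\delta}^{s+\delta+h}\nu,\qquad z_\nu=|u_\nu|+|v_\nu| .
\]
For multi-indices $a,b$, put
\[
m_{ab}(\nu)=\frac1t\int_0^{t-1}e^{-z_\nu(s)}u_\nu(s)^av_\nu(s)^b\,ds .
\]
We claim that
\begin{equation}\label{eq:moments}
|m_{ab}(\mu)-m_{ab}(\lambda)|\le t^{-\epsilon/4+o(1)}\qquad\text{whenever }|a|+|b|\le(1-\epsilon/2)k_t .
\end{equation}

Let $\chi$ be the indicator of the pattern $\{N((0,\delta])=a,\ N((\delta,\delta+h])=b\}$, and put
\[
U=\int_0^{t-1}\chi(\sigma_sN)\,ds,\qquad V_\nu=\int_0^{t-1}\EE_\nu[\chi(\sigma_sN)]\,ds=\frac{t\,m_{ab}(\nu)}{a!\,b!}.
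\]
With $\eta=1/\lceil t^{\epsilon/4}\rceil\le\frac12$, the scores $f=\pm\eta\chi$ have $h_f=1$ and length $O(\log t)$. They appear in \eqref{eq:mixture} with weights at least $t^{-c}$. Moreover,
\[
\log\EE_\nu\big[e^{\pm\eta\chi(\sigma_sN)}\big]\le(\pm\eta+\eta^2)\,\EE_\nu[\chi(\sigma_sN)] .
\]
So $M^\nu(t)\le t$ implies $|U-V_\nu|\le\eta V_\nu+c\eta^{-1}\log t$. Combining the two cases of $\nu$ and using $\eta\le\frac12$ gives
\[
|V_\mu-V_\lambda|\le4\eta V_\lambda+4c\eta^{-1}\log t .
\]
Multiply by $a!b!/t$. Since $\lambda$ is bounded, $m_{ab}(\lambda)\le c^{k_t}=t^{o(1)}$. Since $k_t^{k_t}\le t$, we have $a!b!\le k_t^{|a|+|b|}\le t^{1-\epsilon/2}$. This proves \eqref{eq:moments}.

\emph{Step 3: the minorant.} For $u,v\in\Rp^K$ and $z=|u|+|v|$, define
\[
W(z)=e^{-z}\sum_{j\le\kappa k}\frac{z^j}{j!},\qquad\Phi(u,v)=W(z)\,P(v/h,u/\delta).
\]
The function $e^z\Phi$ is a polynomial of degree at most $(1+2\kappa)k\le(1-\epsilon/2)k_t$. By lemma \ref{lem:minorant}(i), its norm is at most
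\[
e^{2K}c^kh^{-2k}\delta^{-\kappa k}\le t^{r\kappa+o(1)}=t^{\epsilon/8+o(1)} .
\]
Thus \eqref{eq:moments} gives
\begin{equation}\label{eq:transfer}
\frac1t\int_0^{t-1}\Phi(u_\mu,v_\mu)\,ds\ge\frac1t\int_0^{t-1}\Phi(u_\lambda,v_\lambda)\,ds-t^{-\epsilon/8+o(1)} .
\end{equation}

Because $0\le W\le1$ and $g\ge0$, lemma \ref{lem:minorant}(ii) and Jensen's inequality give
\[
\Phi(u_\mu(s),v_\mu(s))\le g\big(u_\mu(s)/\delta\big)\le\frac1\delta\int_s^{s+\delta}g(\mu).
\]
So the left side of \eqref{eq:transfer} is at most $G_t(\mu)$. No regularity of $\mu$ has been used.

On the right side, the averages $x=v_\lambda/h$ and $y=u_\lambda/\delta$ lie in $R_0$. They satisfy $|x-y|\le\omega(2h)\le\zeta$ and $|y-\lambda(s)|\le\omega(\delta)$. Since $z_\lambda$ is bounded, the Poisson tail $1-W(z_\lambda)$ is $O(\rho^k)$. Also $P(x,y)\le\max_Rg$, and $g$ is Lipschitz on $R$. Lemma \ref{lem:minorant}(iii) therefore gives
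\[
\Phi(u_\lambda(s),v_\lambda(s))\ge g(\lambda(s))-2\err_k(g,R)-c\,\omega(\delta)-O(\rho^k).
\]
Substituting in \eqref{eq:transfer},
\[
G_t(\mu)\ge G_t(\lambda)-2\err_k(g,R)-c\,\omega(k_t^{-r})-O(\rho^k+t^{-1})-t^{-\epsilon/8+o(1)} .
\]
The last two terms are $o(k_t^{-r})$. Taking the infimum over $\mu$ proves \eqref{eq:upper}. The final assertion is Ville's inequality for $M^\lambda$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $k=\lfloor(1+\epsilon)k_t\rfloor$ and $\err=\err_k(g,R)$. If $\err>0$, the Hahn--Banach and Riesz theorems give a signed measure on $R$ of norm one that annihilates the polynomials of degree at most $k$ and integrates $g$ to $\err$. Its positive and negative parts each have mass $\frac12$. Doubling them gives probability measures $\nu_1,\nu_0$ with equal moments up to degree $k$ and
\[
\int g\,d\nu_1-\int g\,d\nu_0=2\err .
\]
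If $\err=0$, take any $\nu_1=\nu_0$.

Fix $x_0\in R$, $b>\mathrm{diam}(R)/H$ and $L=16b/\epsilon$. Let $\psi(s)=\min\{1,s/b,(L-s)/b\}$ on $[0,L]$. Under prior $i\in\{0,1\}$, draw $\xi_0,\xi_1,\dots$ independently from $\nu_i$ and set
\[
\lambda(jL+s)=x_0+\psi(s)(\xi_j-x_0),\qquad0\le s\le L .
\]
Every such path belongs to $\mathcal H$. Apply lemma \ref{lem:matching} to each block. The two laws of the record up to time $t$ are within total variation
\[
\lceil t/L\rceil\,c^{k+1}/(k+1)!=t^{-\epsilon+o(1)} .
\]

At each time $s$, the two laws of $\lambda(s)$ have equal moments up to degree $k$. The two means of $g(\lambda(s))$ therefore differ by at most $2\err$ in absolute value. Where $\psi=1$, the difference is exactly $2\err$. The fraction of time with $\psi<1$ tends to $\epsilon/8$. So the prior means $\bar G_i$ of $G_t(\lambda)$ satisfy $\bar G_1-\bar G_0\ge(2-\epsilon)\err$ for large $t$.

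Under each prior $G_t(\lambda)$ has variance $O(1/t)$, so it is within $\frac12t^{-1/3}$ of $\bar G_i$ with probability $1-o(1)$. By coverage, the event $\{\ell(t)\le\bar G_0+\frac12t^{-1/3}\}$ has probability at least $1-\alpha-o(1)$ under prior $0$. The same then holds under prior $1$. Under that prior, with probability at least $1-\alpha-o(1)$,
\[
G_t(\lambda)-\ell(t)\ge\bar G_1-\bar G_0-t^{-1/3}.
\]
A supremum over $\mathcal H$ is at least an average over the prior.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:excess}}
\begin{proof}
Since $x_+=(x+|x|)/2$, Bernstein's theorem gives $2k\,\err_k(x_+,[-\Delta,\Delta])\to\beta_*\Delta$.

For the upper bound, take $\Delta'>\Delta$ and $R=\{|x^B-x^A|\le\Delta',\ |x^A+x^B|\le c'\}$ with $c'$ large. Polynomials in $x^B-x^A$ show that $\err_k(g,R)\le\err_k(x_+,[-\Delta',\Delta'])$. Apply theorem \ref{thm:upper} with $r>1$ so large that $\omega(k_t^{-r})=o(1/k_t)$. Then let $\epsilon\downarrow0$ and $\Delta'\downarrow\Delta$.

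For the lower bound, restrict polynomials to the antidiagonal of the square $R$. This gives $\err_k(g,R)\ge\err_k(x_+,[-\Delta,\Delta])$. Apply theorem \ref{thm:lower} with $\epsilon$ small.
\end{proof}

\subsection{Proofs for section \ref{sec:testing}}
Throughout, $\I_0$ is regular and $\QQ$ is an ergodic alternative. A Cox process directed by a stationary ergodic measure is stationary and ergodic \citep[section 12.3]{dvj08}, so the ergodic theorem applies to $N$.

If $Y\in\mathcal Y_T$, then $\prod_{j=0}^{n-1}Y(\sigma_{jT}N)\in\mathcal Y_{nT}$, by independent increments and closure under shifts. Hence
\begin{equation}\label{eq:super}
D(nT)\ge nD(T).
\end{equation}
Call a score $f$ \emph{fair} if $\EE_\mu[e^f]\le1$ for all $\mu\in\I_0$.

\begin{lemma}[Scores suffice]\label{lem:scores}
For every $Y\in\mathcal Y_T$ and $\eta>0$ there is a fair score $f$ with $h_f\le T+2$ and $\EE_\QQ[f]\ge\EE_\QQ[\log Y]-\eta$.
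\end{lemma}

\begin{proof}
Take a Borel version with $0<c_1\le Y\le c_2$. For $0<\delta\le1$, form $N^\delta$ by moving each point to the left by an independent uniform amount in $(0,\delta)$ and discarding the points that pass $0$. Let $Y_\delta(N)$ be the average of $Y(N^\delta)$ over these displacements. Under $\PP_\mu$, the record $N^\delta$ has law $\PP_{\mu_\delta}$. Regularity gives $\EE_\mu[Y_\delta]\le1$ for $\mu\in\I_0$.

As $\delta\to0$, $\lambda_\delta\to\lambda$ in $L^1[0,T]$, so the corresponding Poisson laws converge in total variation. By Jensen's inequality and bounded convergence,
\[
\EE_\QQ[\log Y_\delta]\ge\EE_\QQ[\log Y(N^\delta)]\to\EE_\QQ[\log Y].
\]
Fix $\delta$ so that the loss is less than $\eta/2$.

The variable $Y_\delta$ depends only on the points in $(0,h]$, where $h=\lceil T\rceil+1$. Moving one point a distance $s$ changes it by at most $c_2s/\delta$. Divide $(0,h]$ into cells of length $1/q$. Among configurations with at most $n$ points and the same labelled cell counts, $\log Y_\delta$ varies by at most $c_2n/(c_1\delta q)$. On each of these finitely many classes, let $f$ be a rational number below the infimum of $\log Y_\delta$ and within $1/q$ of it. On all other configurations, let $f$ be a fixed rational below $\log c_1$.

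Then $f$ is a score with $f\le\log Y_\delta$, so it is fair. Taking $n$ and then $q$ large makes the further loss less than $\eta/2$.
\end{proof}

\begin{lemma}[Almost sure converse]\label{lem:converse}
Let $c>d$, and let events $F_n\in\F_n$ satisfy $\PP_\mu[F_n]\le e^{-cn}$ for all $\mu\in\I_0$ and all positive integers $n$. Then $\QQ$-a.s.\ only finitely many $F_n$ occur.
\end{lemma}

\begin{proof}
Suppose that $F=\{F_n\text{ infinitely often}\}$ has positive probability, and fix $\eta>0$. By the ergodic theorem, $b^{-1}\int_0^b\mathbf 1_F(\sigma_sN)ds\to\QQ[F]$ in $L^1(\QQ)$ as $b\to\infty$. The map $s\mapsto\mathbf 1_F(\sigma_sN)$ is continuous in $L^1(\QQ)$: this is clear for scores, and extends by density and stationarity. So the integral is a limit of Riemann sums. It follows that there are integers $b$ and $q$ such that, with probability greater than $1-\eta$, we have $\sigma_sN\in F$ for some $s\in[0,b]\cap q^{-1}\mathbb Z$. Hence for each integer $m\ge1$ there is $m'$ such that
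\[
H=\big\{\sigma_sN\in F_n\text{ for some }s\in[0,b]\cap q^{-1}\mathbb Z\text{ and some }n\in[m,m']\big\}
\]
has probability greater than $1-\eta$.

Let $T$ be a large integer. Consider all families $\mathcal J$ of disjoint intervals $(u,u+n]\subseteq(0,T]$ with $u\in q^{-1}\mathbb Z$ and integer $n\ge m$, including the empty family. A family is determined by its sets of left and right endpoints. Each is a subset of size at most $T/m$ of $qT$ grid points. So the number $J$ of families is at most $(eqm)^{2T/m}$. Define
\[
Y=\frac1J\sum_{\mathcal J}\ \prod_{(u,u+n]\in\mathcal J}e^{cn}\,\mathbf 1\{\sigma_uN\in F_n\}.
\]
This variable is bounded and at least $1/J$. Under any $\mu\in\I_0$, the factors in each product are independent and have mean at most one. Thus $Y\in\mathcal Y_T$.

We now find a large term in the sum. Start at $u=0$ and repeat the following while $u\le T-b-m'$. If $\sigma_uN\in H$, with witnesses $s$ and $n$, select the interval $(u+s,u+s+n]$ and move $u$ to its right endpoint. Otherwise increase $u$ by $1/q$.

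Let $Z$ be the number of grid points $u\in[0,T)$ with $\sigma_uN\notin H$. By stationarity, $\EE_\QQ[Z]\le\eta qT$. At most $T/m$ intervals are selected, so their total length is at least $T-Z/q-bT/m-b-m'$. All indicators in the term of this family equal one. Therefore
\[
d\ge\frac{\EE_\QQ[\log Y]}T\ge c\Big(1-\eta-\frac bm-\frac{b+m'}T\Big)-\frac{2\log(eqm)}m .
\]
Let $T\to\infty$, then $m\to\infty$, then $\eta\to0$. This gives $d\ge c$, a contradiction.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:growth}}
\begin{proof}
(i) Let $f$ be fair. By closure under shifts, the logarithm in \eqref{eq:score} is nonpositive for every null intensity. So, for large $t$,
\[
\log E(t)\ge\log w_f-2\|f\|+\frac1{h_f}\int_0^{t-h_f}f(\sigma_sN)\,ds .
\]
By the ergodic theorem, almost surely $\liminf_tt^{-1}\log E(t)\ge\EE_\QQ[f]/h_f$ for all of the countably many fair scores, including $f=0$. By lemma \ref{lem:scores} and \eqref{eq:super}, the limit inferior is at least $nD(T)/(nT+2)$ for all $n$ and $T$. It is therefore at least $d$.

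For any $e$-process $E'$ and any $c>d$, Ville's inequality shows that lemma \ref{lem:converse} applies to $F_n=\{\sup_{t\le n}E'(t)\ge e^{cn}\}$. Hence $\limsup_tt^{-1}\log E'(t)\le d$ almost surely. This includes $E'=E$.

(ii) The first assertion follows from (i), because $E$ is bounded on bounded intervals. Suppose that the second fails, so that the probability exceeds some $\eta>0$ along a sequence $\alpha_j\to0$. We may assume that the integers $n_j=\lceil c^{-1}\log\alpha_j^{-1}\rceil$ are distinct. Fix $c'\in(d,c)$. For large $j$, the event $F_{n_j}=\{\tau'_{\alpha_j}\le n_j\}$ has null probability at most $\alpha_j\le e^{-c'n_j}$. Let all other $F_n$ be empty. Infinitely many $F_n$ occur with $\QQ$-probability at least $\eta$, contrary to lemma \ref{lem:converse}.

(iii) For a score $f$, the expectation $\EE_\mu[e^f]$ is a continuous function of finitely many interval masses. If $\lambda$ is almost surely in the closure, every fair $f$ therefore has $\EE_\QQ[e^f]\le1$, and so $\EE_\QQ[f]\le0$. Lemma \ref{lem:scores} gives $d=0$.

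For the converse, let $\pi_q(\mu)$ list the masses, in every arm, of the cells of length $1/q$ in $(0,q]$. Let $\Gamma_q$ be the closure of $\pi_q(\I_0)$. If $\pi_q(\lambda)\in\Gamma_q$ for all integers $q\ge1$, then $\lambda$ is in the closure of $\I_0$. Indeed, choose $\mu_q\in\I_0$ with $|\pi_q(\mu_q)-\pi_q(\lambda)|\le1/q$, and use monotonicity and the continuity of $\Lambda$.

So if $\lambda$ is outside the closure with positive probability, then for some $q$ the support of $\pi_q(\lambda)$ contains a point $z\notin\Gamma_q$. Take $0<r_1<r_2$ such that the Euclidean ball of radius $r_1$ about $z$ misses $\Gamma_q$ and the ball of radius $r_2$ contains the support. Put
\[
\varphi(x)=e^{-|x|}\big(r_1^2-\|x-z\|_2^2\big)\big(r_2^2-\|x-z\|_2^2\big)^{2n}.
\]
Then $\varphi\le0$ on $\Gamma_q$. For some $c>0$ not depending on $n$,
\[
\EE_\QQ[\varphi(\pi_q(\lambda))]\ge c\,(r_2^2-r_1^2/4)^{2n}-r_2^2(r_2^2-r_1^2)^{2n},
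\]
which is positive for large $n$. When the cell masses are $x$, the probability that the cell counts equal $a$ is $e^{-|x|}x^a/a!$. Hence some finite linear combination $X$ of pattern indicators has $\EE_\mu[X]=\varphi(\pi_q(\mu))$ for all $\mu\in\I$. For small $\eta>0$, the variable $1+\eta X$ belongs to $\mathcal Y_q$ and has positive expected logarithm under $\QQ$. Thus $d>0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:equality}}
\begin{proof}
Let $\QQ^0$ be the law of the record obtained from $\QQ$ by relabelling the points with fair coins. It is the mixture of the null laws with intensities $(\lambda^M,\lambda^M)$. Let $Y^*=d\QQ/d\QQ^0$ on $\F_T$. Every $Y\in\mathcal Y_T$ has $\EE_{\QQ^0}[Y]\le1$, so Jensen's inequality gives $D(T)\le\EE_\QQ[\log Y^*]$.

The pooled points have the same law under $\QQ$ and $\QQ^0$, and on $(0,T]$ this law is equivalent to a homogeneous Poisson law. So, for almost every pooled configuration, the average of $Y^*$ over fair labels is one. Every null law assigns fair labels given the pooled points. Hence $\EE_\mu[Y^*]=1$ for $\mu\in\I_0$. The variables $(1-\eta)\min\{Y^*,n\}+\eta$ belong to $\mathcal Y_T$. Letting $n\to\infty$ and $\eta\to0$ gives $D(T)=\EE_\QQ[\log Y^*]$.

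Under $\QQ$ the predictable intensity is $\hat\lambda(s)=\EE_\QQ[\lambda(s)\mid\F_{s-}]$. Under $\QQ^0$ each arm has predictable intensity $\tilde\lambda(s)=\EE_\QQ[\lambda^M(s)\mid N^A+N^B\text{ on }(0,s)]$. By \eqref{eq:entropy},
\[
D(T)=\int_0^T\EE_\QQ\big[\KL(\hat\lambda^A(s)\|\tilde\lambda(s))+\KL(\hat\lambda^B(s)\|\tilde\lambda(s))\big]ds .
\]
By stationarity, $(\hat\lambda(s),\tilde\lambda(s))$ has the law of the corresponding pair of predictions at time $0$ from the window $(-s,0)$. By martingale convergence, that pair tends to $(\hat\lambda,\tilde\lambda)$ as $s\to\infty$. Bounded convergence shows that $D(T)/T$ tends to the right side of \eqref{eq:equality}. By \eqref{eq:super}, this limit equals $d$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:martingale}}
\begin{proof}
Apply lemma \ref{lem:pasting} with $\mu(s)=(\hat\lambda^M(s),\hat\lambda^M(s))$ to get $\EE^\mu[S(t)]\le1$. By Jensen's inequality, $\EE_\QQ[\log S(t)]$ is at most the relative entropy of $\QQ$ from $\PP^\mu$ on $\F_t$. As in the preceding proof, this entropy divided by $t$ tends to $\EE_\QQ\sum_i\KL(\hat\lambda^i\|\hat\lambda^M)$. The result follows from \eqref{eq:equality} and the identity
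\[
\sum_{i\in\{A,B\}}\KL(\hat\lambda^i\|\tilde\lambda)=\sum_{i\in\{A,B\}}\KL(\hat\lambda^i\|\hat\lambda^M)+2\KL(\hat\lambda^M\|\tilde\lambda).\qedhere
\]
\end{proof}

\subsection{Proofs for section \ref{sec:application}}
\subsubsection{Proof of Theorem \ref{thm:powerless}}
\begin{proof}
Condition on $U$, and let $\xi$ be the sign of the block containing $t$. Only the events of arm $A$ in this block carry information about $\xi$. In the likelihood ratio of $\xi=-1$ to $\xi=1$, each event contributes a factor of at most one. The exponential factor is at most
\[
\exp\Big(3\int_0^{1/3}\sin^2(3\pi s)\,ds\Big)=e^{1/2}<2 .
\]
Hence $\EE_\QQ[\xi\mid U,\F_{t-}]\ge-\frac13$, and so $\EE_\QQ[\lambda^A(t)\mid\F_{t-}]\ge\frac52-\frac12=2$. The predictable intensity under $\QQ$ thus has a version with values in $\Theta=[2,4]\times\{2\}$. Every constant intensity in $\Theta$ is null. By lemma \ref{lem:pasting}, $\EE_\QQ[S(\tau)]\le1$ for all bounded stopping times. Ville's inequality gives the first assertion.

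Almost every path has an interval on which arm $B$ has more mass than arm $A$, so it lies outside the closure of $\I_0$. Theorem \ref{thm:growth} gives $t^{-1}\log E(t)\to d>0$. Finally, by the strong law,
\[
G_t(\lambda)\to\frac12\int_0^1\Big(\frac32\sin^2(\pi s)-\frac12\Big)_+ds>0,
\]
and theorem \ref{thm:convex} gives $\liminf_t\ell_g(t)>0$.
\end{proof}

\end{document}
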